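\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\def\W{{\mathbb W}}
\def\T{{\mathsf T}}
\def\w{{\boldsymbol w}}
\def\v{{\boldsymbol v}}
\def\bphi{{\boldsymbol\phi}}
\def\bzeta{{\boldsymbol\zeta}}
\def\MSD{{\rm MSD}}
\def\dist{{\rm dist}}
\def\col{{\rm col}}
\def\avg{\frac1N\sum_{k=1}^N}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Minimax-Optimal Tracking of Drifting Private Constraints by Penalized Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a network of agents that must follow the minimizer of a strongly convex aggregate cost while the costs, the private constraint sets, and the topology change with time. Towfic and Sayed analyzed their penalized diffusion strategy for a fixed problem on a fixed network. We sharpen their theorem, extend it to nonstationary problems, and prove matching lower bounds. When the minimizer moves by at most a small amount $\delta$ per iteration, the strategy attains a mean-square error of order $[\delta(\sigma^2+\tau G^2)/\nu^2]^{2/3}$. Here $\sigma^2$ is the gradient noise power, $\tau$ is the mixing time, $\nu$ is the strong convexity constant, and $G$ bounds the gradients and multipliers at the solution. No streaming strategy has a better dimension-free guarantee, even with exact local projections and messages of unlimited size. When the constraint sets move by at most $\epsilon$ per iteration, the error is of order $\epsilon^{1/2}$, and this exponent is optimal in the presence of noise. We also show that replacing the penalty step by a projection can increase the worst-case error by a factor of order $\tau^{2/3}$.
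\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{daptive} networks use constant step-sizes so that they can follow a solution that moves. In constrained problems, one cause of this motion is a change in the constraints, each of which is seen by only one agent. This article determines how accurately a network can track the solution in that situation.

Towfic and Sayed \cite{TS} proposed a diffusion strategy in which each agent takes a stochastic gradient step of size $\mu$, takes a step along the gradient of a local penalty with weight $\eta$, and averages with its neighbors. Their main result \cite[Thm.~2]{TS} is that the iterate $\w_{k,i}$ of agent $k$ satisfies
\begin{equation}\label{eq:old}
\limsup_{i\to\infty}\E\|w^o(\eta)-\w_{k,i}\|^2\le O(\mu)+O((\mu\eta)^2),
\end{equation}
where $w^o(\eta)$ minimizes the penalized cost. The theorem concerns fixed costs, fixed constraints, and a fixed combination matrix. Its proof compares the iterates with a fixed point of the noiseless recursion, and tracking is illustrated by simulation.

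Later work extended this construction to coupled variables \cite{AS} and to smoothed regularizers \cite{VVS}. Explicit bounds are also known for fixed smooth problems over changing networks \cite{Kol,Alg}. For a single agent, tracking bounds appear in \cite{CDH,MBD}, and lower bounds in \cite{MBD,BGZ,Kho}. For networks, there are upper bounds on the tracking error of gradient and proximal methods \cite{AML,BD}, and on regret and cumulative constraint violation \cite{Yi}. We are not aware of a result that identifies the best achievable tracking error under private constraints.

We obtain such a result in three steps. First, we replace \eqref{eq:old} by a finite-time bound that allows the costs, the constraints, and the topology to change at every iteration (Theorem~\ref{thm:main}). Second, we use this bound to select $\mu$ and $\eta$ under two models of drift (Theorem~\ref{thm:track}). Third, we prove lower bounds for all strategies that see the problem through its current gradients and projections (Theorem~\ref{thm:lower}). The lower bounds show that private moving constraints limit accuracy just as gradient noise of power $\tau G^2$ would. With exact gradients and projections, a single agent tracks a minimizer of speed $\delta$ with squared error $O(\delta^2)$, whereas two agents cannot guarantee better than order $\delta^{2/3}$. Finally, an explicit example shows that a properly weighted penalty step can be more accurate than an exact projection (Theorem~\ref{thm:proj}).

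\noindent{\bf Notation}. Random iterates and noise are set in boldface, except in the appendices. For block vectors $x=\col\{x_1,\dots,x_N\}$ and $y$ with blocks in $\R^M$, we write
\[
\langle x,y\rangle\triangleq\avg x_k^\T y_k,\qquad |x|^2\triangleq\langle x,x\rangle,\qquad \bar x\triangleq\avg x_k,\qquad \check x\triangleq x-\bar x .
\]
A vector $u\in\R^M$ is identified with $\col\{u,\dots,u\}$, so that $|x-u|^2=\|\bar x-u\|^2+|\check x|^2$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants, which are absolute unless stated otherwise.

\section{Background: Penalties and Tracking}
\subsection{Penalty Functions}
A penalty for a closed convex set $\W$ is a nonnegative convex function whose zero set is $\W$. For affine constraints, one may take the sum of the squared violations. For a general set, one may take
\begin{equation}\label{eq:dist}
p(w)=\tfrac12\dist^2(w,\W),\qquad \nabla p(w)=w-P_\W[w],
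\end{equation}
where $P_\W$ is the projection onto $\W$. Both choices have Lipschitz gradients, and the Lipschitz constant for \eqref{eq:dist} is one.

For a convex function $h$ with $\ell$-Lipschitz gradient, let $B_h(x,y)\triangleq h(x)-h(y)-\nabla h(y)^\T(x-y)$. We will use the bounds \cite[Thm.~2.1.5]{Nes}
\begin{equation}\label{eq:breg}
\frac1{2\ell}\|\nabla h(x)-\nabla h(y)\|^2\le B_h(x,y)\le\frac\ell2\|x-y\|^2 .
\end{equation}

\subsection{Tracking by a Single Agent}
Suppose that one agent can project onto the entire feasible set. Let its costs be $\nu$-strongly convex with $L$-Lipschitz gradients, let the gradient noise have power at most $\sigma^2$, and let the minimizer move by at most $\delta$ per iteration. For $\mu\le1/(2L)$, projected stochastic gradient descent satisfies \cite[Thm.~3]{CDH}
\begin{equation}\label{eq:single}
\limsup_{i\to\infty}\E\|w_i^\star-\w_i\|^2\lesssim\frac{\mu\sigma^2}{\nu}+\frac{\delta^2}{\mu^2\nu^2}.
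\end{equation}
For small $\delta$, the best step-size gives $(\delta\sigma^2/\nu^2)^{2/3}$ if $\sigma>0$, and $O(\delta^2)$ if $\sigma=0$.

\section{Constrained Tracking over Networks}
At time $i\ge1$, agent $k\in\{1,\dots,N\}$ has a cost $J_{k,i}$, a closed convex set $\W_{k,i}\subset\R^M$, and a penalty $p_{k,i}$ for that set. These sequences are deterministic, but the agents do not know them in advance. Let
\[
J_i\triangleq\avg J_{k,i},\qquad p_i\triangleq\avg p_{k,i},\qquad F_i\triangleq J_i+\eta p_i .
\]
The network seeks the minimizer $w_i^\star$ of $J_i$ over $\W_{1,i}\cap\dots\cap\W_{N,i}$. We denote the unconstrained minimizer of $F_i$ by $w_i^o$.

\subsection{Penalized Diffusion}
With combination matrices $A_i=[a_{\ell k,i}]$ and gradient noise $\v_{k,i}$, the Combine-then-Adapt (CTA) strategy of \cite{TS} is
\begin{subequations}\label{eq:alg}
\begin{align}
\bphi_{k,i}&=\sum_{\ell=1}^N a_{\ell k,i}\,\w_{\ell,i-1},\\
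\bzeta_{k,i}&=\bphi_{k,i}-\mu\big(\nabla J_{k,i}(\bphi_{k,i})+\v_{k,i}\big),\\
\w_{k,i}&=\bzeta_{k,i}-\mu\eta\,\nabla p_{k,i}(\bzeta_{k,i}).\label{eq:pen}
\end{align}
\end{subequations}
The Adapt-then-Combine (ATC) form performs the combination last. Its iterates just before that step obey \eqref{eq:alg} with the matrices $I,A_1,A_2,\dots$. This shift at most doubles the mixing time defined below, and the final combination does not increase the network error. Our upper bounds therefore hold for ATC as well, after a change of constants.

\subsection{Comparison with Projection-Based Constructions}
With the penalty \eqref{eq:dist} and $\mu\eta=1$, step \eqref{eq:pen} is the projection onto $\W_{k,i}$. Recursion \eqref{eq:alg} then becomes the constant step-size form of the local projection methods in \cite{NOP,LN}. Theorem~\ref{thm:main} covers this case, so the two approaches can be compared within one analysis. We return to this comparison in Section~\ref{sec:example}.

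\section{Analysis Setup and Main Assumptions}
Let $\w_i=\col\{\w_{k,i}\}$, and define $\bphi_i$ and $\v_i$ in the same way. We assume that $\E|\w_0|^2<\infty$ and measure performance by the mean-square deviation
\[
\MSD\triangleq\limsup_{i\to\infty}\avg\E\|w_i^\star-\w_{k,i}\|^2 .
\]
The error of any one agent is at most $N$ times the network average.

\subsection{Main Assumptions}
\begin{assumption}[Feasibility]\label{a:feas}
For every $i$, the sets $\W_{1,i},\dots,\W_{N,i}$ have a common point.
\end{assumption}
\begin{assumption}[Costs]\label{a:cost}
Each $J_{k,i}$ is convex with $L$-Lipschitz gradient, and each average $J_i$ is $\nu$-strongly convex.
\end{assumption}
\begin{assumption}[Penalties]\label{a:pen}
Each $p_{k,i}$ has a $\lambda$-Lipschitz gradient.
\end{assumption}
\begin{assumption}[Mixing]\label{a:mix}
The matrices $A_i$ are deterministic and doubly stochastic. There is an integer $\tau\ge1$ such that $\|A_{i+1}\cdots A_{i+\tau}-\frac1N\mathbf 1\mathbf 1^\T\|_2\le\frac12$ for all $i\ge0$.
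\end{assumption}
Every fixed primitive doubly stochastic matrix satisfies this condition for some $\tau$. The condition also allows the graph to be disconnected at individual times.
\begin{assumption}[Gradient noise]\label{a:noise}
The noise $\v_i$ has zero mean given the iterates up to time $i-1$, and
\[
\E|\v_i|^2\le\sigma^2+\alpha\,\E|\bphi_i-w_i^\star|^2,\qquad
\E\|\bar\v_i\|^2\le\bar\sigma^2+\alpha\,\E|\bphi_i-w_i^\star|^2 .
\]
\end{assumption}
The choice $\bar\sigma=\sigma$ is always valid. It corresponds to the model of \cite{TS}, which places no restriction on correlation between agents. For uncorrelated noise, one may take $\bar\sigma^2=\sigma^2/N$. The five assumptions of \cite{TS} imply Assumptions~\ref{a:feas}--\ref{a:noise}.

To obtain rates relative to $w_i^\star$, we also need to measure how strongly the cost pushes against the constraints. Define the residual
\[
\rho_i(w)\triangleq\sqrt{2p_i(w)/\lambda}.
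\]
For the penalty \eqref{eq:dist}, this is the root-mean-square distance from $w$ to the $N$ sets.
\begin{assumption}[Multipliers]\label{a:mult}
There is $G>0$ such that, for all $i$ and $w$,
\[
\avg\|\nabla J_{k,i}(w_i^\star)\|^2\le G^2,\qquad
-\nabla J_i(w_i^\star)^\T(w-w_i^\star)\le G\rho_i(w).
\]
\end{assumption}
For \eqref{eq:dist}, the second inequality follows from the Cauchy--Schwarz inequality whenever $-\nabla J_i(w_i^\star)$ is the average of vectors $n_k$ that are normal to $\W_{k,i}$ at $w_i^\star$ and satisfy $|n|\le G$. For squared violations, it follows in the same way from bounded Lagrange multipliers. Theorem~\ref{thm:main} does not use this assumption.

\subsection{Drift Models}
\noindent{\bf Model A (slow minimizer).} For all $i$, $\|w_{i+1}^\star-w_i^\star\|\le\delta$. The costs and constraints may otherwise change arbitrarily.

\noindent{\bf Model B (slow data).} For all $i$ and all $w\in\{w_1^\star,w_2^\star,\dots\}$,
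\[
\|\nabla J_{i+1}(w)-\nabla J_i(w)\|\le\nu\delta,\qquad |\rho_{i+1}(w)-\rho_i(w)|\le\epsilon .
\]
For \eqref{eq:dist}, the second condition holds if each set moves by at most $\epsilon$ in Hausdorff distance. Fixed costs with moving half-spaces, as simulated in \cite{TS}, correspond to Model~B with $\delta=0$.

\section{Main Convergence Results}
We begin with the effect of the penalty on the solution. Write
\begin{gather*}
\Lambda\triangleq\eta\lambda,\qquad \Delta_i^\star\triangleq F_i(w_i^\star)-F_i(w_i^o),\qquad d\triangleq\sup_i\|w_i^o-w_i^\star\|,\\
H_i^2\triangleq\avg\big(\|\nabla J_{k,i}(w_i^o)\|^2+\|\eta\nabla p_{k,i}(w_i^o)\|^2\big),\qquad H\triangleq\sup_iH_i .
\end{gather*}
The next statement is a form of the classical error estimate for quadratic penalties; see, e.g., \cite{Pol}.

\begin{theorem}[Approximation error]\label{thm:approx}
Let Assumptions~\ref{a:feas}--\ref{a:pen} hold and let $\Lambda\ge L$. Then
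\begin{equation}\label{eq:approx1}
\|w_i^o-w_i^\star\|^2\le\frac{2\Delta_i^\star}{\nu},\qquad
H_i^2\le\frac2N\sum_{k=1}^N\|\nabla J_{k,i}(w_i^\star)\|^2+4\Lambda\Delta_i^\star .
\end{equation}
If Assumption~\ref{a:mult} also holds, then
\begin{equation}\label{eq:approx2}
\Delta_i^\star\le\frac{G^2}{2\Lambda},\qquad d^2\le\frac{G^2}{\nu\Lambda},\qquad H\le2G .
\end{equation}
\end{theorem}
\begin{proof}
We drop the index $i$. The first bound follows from strong convexity of $F$. Since $\nabla F(w^o)=0$, every $u$ satisfies
\begin{equation}\label{eq:gap}
\avg\big[B_{J_k}(u,w^o)+B_{\eta p_k}(u,w^o)\big]=F(u)-F(w^o).
\end{equation}
Take $u=w^\star$ and use \eqref{eq:breg}, $L\le\Lambda$, and $\nabla p_k(w^\star)=0$. This gives
\[
\avg\big(\|\nabla J_k(w^o)-\nabla J_k(w^\star)\|^2+\|\eta\nabla p_k(w^o)\|^2\big)\le2\Lambda\Delta^\star ,
\]
which implies the second bound. Under Assumption~\ref{a:mult}, convexity gives
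$F(w)-F(w^\star)\ge-G\rho(w)+\frac\Lambda2\rho(w)^2\ge-G^2/(2\Lambda)$ for all $w$. Together with \eqref{eq:approx1}, this proves \eqref{eq:approx2}.
\end{proof}

Our main bound compares the iterates with an arbitrary reference path, as in dynamic regret analysis \cite{Zin}. It involves the quantity
\[
\kappa\triangleq\mu\Lambda\tau ,
\]
which measures the total strength of the penalty steps over one mixing time.

\begin{theorem}[Nonstationary error bound]\label{thm:main}
Let Assumptions~\ref{a:feas}--\ref{a:noise} hold, let $d$ and $H$ be finite, and fix $\chi\in(0,1]$. There is $c>0$ such that the following holds whenever
\begin{equation}\label{eq:step}
L\le\Lambda\le\frac{2-\chi}{\mu},\qquad \mu\tau\sqrt{L\Lambda}\le c,\qquad \mu\alpha\le c\nu .
\end{equation}
Let $u_0,\dots,u_n\in\R^M$ be deterministic, and put $\Delta_i\triangleq F_i(u_i)-F_i(w_i^o)$ and $\gamma\triangleq1-\mu\nu/16$. Then
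\begin{equation}\label{eq:main}
\E|\w_n-u_n|^2\lesssim\gamma^n\,\E|\w_0-u_0|^2+\frac{\mu\Gamma}{\nu}
+\sum_{i=1}^n\gamma^{n-i}\Big(\mu\Delta_i+\frac{\|u_i-u_{i-1}\|^2}{\mu\nu}\Big),
\end{equation}
where
\[
\Gamma\triangleq\bar\sigma^2+\min\{1,\kappa\}\,\sigma^2+\kappa\tau H^2+\alpha d^2 .
\]
The constant $c$ and the constant in \eqref{eq:main} depend only on $\chi$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Since $\mu\tau\sqrt{L\Lambda}\le\tau\sqrt{2\mu L}$, the last two conditions in \eqref{eq:step} hold for all $\mu$ below a threshold that does not depend on $\eta$. For a fixed problem, the theorem sharpens \eqref{eq:old}.

\begin{corollary}[Fixed problem]\label{cor:static}
Suppose that the costs and penalties do not depend on $i$. Under Assumptions~\ref{a:feas}--\ref{a:noise} and \eqref{eq:step},
\[
\limsup_{i\to\infty}\E\|w^o(\eta)-\w_{k,i}\|^2\le O(\mu)+O\big((\mu\eta)^2\Delta^\star(\eta)\big),
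\]
with constants independent of $\mu$ and $\eta$. Moreover, $\Delta^\star(\eta)\to0$ as $\eta\to\infty$. Under Assumption~\ref{a:mult}, the entire bound is $O(\mu)$.
\end{corollary}
\begin{proof}
Take $u_i=w^o$ in \eqref{eq:main}, and use \eqref{eq:approx1}, $\mu\Lambda\le2$, and $\Delta^\star\le J(w^\star)-\min J$. As $\eta\to\infty$, the points $w^o(\eta)$ stay bounded and $p(w^o)\le(J(w^\star)-\min J)/\eta\to0$, so their limit points are feasible. Since $0\le\Delta^\star\le J(w^\star)-J(w^o)$, it follows that $\Delta^\star\to0$. The last claim follows from \eqref{eq:approx2}.
\end{proof}

For small $\kappa$, the term $\mu\Gamma/\nu$ has the form of the decentralized gradient bound of \cite{Kol}, applied to the penalized costs. That analysis treats a fixed problem and requires $\kappa\lesssim1$. Theorem~\ref{thm:main} allows $\kappa$ of order $\tau$, and its free reference path lets us treat both drift models.

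\begin{theorem}[Tracking performance]\label{thm:track}
Let Assumptions~\ref{a:feas}--\ref{a:mult} hold. Choose
\begin{equation}\label{eq:tune}
\eta=\frac{G^2}{\lambda\mu S^2},\qquad\text{where}\quad S^2\triangleq\bar\sigma^2+\sigma G\sqrt\tau+\tau G^2 ,
\end{equation}
and let $\mu\le c\min\{G^2/(LS^2),\,\nu/\alpha\}$ for a small absolute constant $c$. Then
\begin{align}
\text{Model A:}\qquad \MSD&\lesssim\frac{\mu S^2}{\nu}+\frac{\delta^2}{\mu^2\nu^2},\label{eq:A}\\
\text{Model B:}\qquad \MSD&\lesssim\frac{\mu S^2}{\nu}+\frac{\delta^2}{\mu^2\nu^2}+\frac{G^2\epsilon^2}{S^2\mu^3\nu^3}.\label{eq:B}
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:track}.\end{proof}

In Model~A, take $\mu=(\delta^2/(\nu S^2))^{1/3}$. In Model~B, take the larger of this value and $\sqrt{G\epsilon/\nu}/S$. These step-sizes are admissible when the drift is small, and they give
\begin{equation}\label{eq:rates}
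\boxed{\ \text{A:}\ \ \MSD\lesssim\Big(\frac{\delta S^2}{\nu^2}\Big)^{2/3},\qquad
\text{B:}\ \ \MSD\lesssim\Big(\frac{\delta S^2}{\nu^2}\Big)^{2/3}+S\sqrt{\frac{G\epsilon}{\nu^3}}\ }
\end{equation}
The second rate improves on \eqref{eq:single} even for one agent. A set that moves by $\epsilon$ can displace the minimizer by order $\sqrt\epsilon$, as the sets \eqref{eq:tilt} below do. Substituting this speed into \eqref{eq:single} gives only $\epsilon^{1/3}$, whereas \eqref{eq:rates} gives $\epsilon^{1/2}$.

We now ask whether another algorithm could do better. In a \emph{streaming strategy}, agent $k$ proceeds as follows at time $i$. It first receives everything known at the end of time $i-1$ to each agent $\ell$ with $a_{\ell k,i}>0$. It then requests, adaptively and at arbitrary points, one noisy gradient of $J_{k,i}$ and at most $Q$ exact projections onto $\W_{k,i}$. Memory, computation, message size, and shared randomness are unlimited. The estimate $\w_{k,i}$ may even depend on everything observed in the network up to time $i$. Recursion \eqref{eq:alg} with the penalty \eqref{eq:dist} is such a strategy, with $Q=1$.

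We say that a network has \emph{latency} $D$ if there are disjoint groups $\mathcal N_1$ and $\mathcal N_2$, each with at least $N/3$ agents, with the following property. In every time block $\{(j-1)D+1,\dots,jD\}$, nothing observed by $\mathcal N_1$ during the block can reach $\mathcal N_2$ before the block ends. For every $N\ge2$, the periodic network
\begin{equation}\label{eq:periodic}
A_i=\tfrac1N\mathbf 1\mathbf 1^\T\ \text{ if } i\equiv1\!\!\pmod\tau,\qquad A_i=I\ \text{ otherwise},
\end{equation}
satisfies Assumption~\ref{a:mix} and has latency $D=\tau$. On a fixed graph, $D$ can be taken as the distance from $\mathcal N_1$ to $\mathcal N_2$.

\begin{theorem}[Limits of tracking]\label{thm:lower}
Fix a network with latency $D$, an integer $Q\ge1$, and numbers $\nu,G,\delta,\epsilon>0$ and $\sigma\ge\bar\sigma\ge0$. Consider problem sequences that satisfy Assumptions~\ref{a:feas}--\ref{a:pen}, \ref{a:noise}, and \ref{a:mult} with the penalty \eqref{eq:dist}, $L=3\nu$, and $\alpha=0$. There is a dimension $M$ in which every streaming strategy has the following limitations.
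\begin{enumerate}
\item[(a)] If $\delta\le G/(5\nu D)$, then on some sequence in Model~A,
\[
\MSD\gtrsim\Big(\frac{\delta(\bar\sigma^2+DG^2)}{\nu^2}\Big)^{2/3}.
\]
\item[(b)] If $\delta\le\bar\sigma/(2\nu)$ and $\epsilon\le\min\{\bar\sigma^2/(\nu G),\,G^3/(80\nu\bar\sigma^2)\}$, then on some sequence in Model~B,
\[
\MSD\gtrsim\Big(\frac{\delta\bar\sigma^2}{\nu^2}\Big)^{2/3}+\bar\sigma\sqrt{\frac{G\epsilon}{\nu^3}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

In the noise model of \cite{TS}, we have $\bar\sigma=\sigma$, and $S^2$ is of order $\sigma^2+\tau G^2$. Combining \eqref{eq:rates} with Theorem~\ref{thm:lower}(a) for the network \eqref{eq:periodic}, we conclude that for $N\ge2$, $L\ge3\nu$, and small $\delta$,
\begin{equation}\label{eq:minimax}
\boxed{\ \inf_{\text{strategies}}\ \sup_{\text{Model A}}\ \MSD\ \asymp\ \Big(\frac{\delta(\sigma^2+\tau G^2)}{\nu^2}\Big)^{2/3}\ }
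\end{equation}
up to absolute constants. The supremum includes all dimensions and all networks that satisfy Assumption~\ref{a:mix}, and penalized diffusion attains the rate. The term $\tau G^2$ is already forced when all agents share one known, fixed quadratic cost and each holds at most one moving half-space inside a fixed ball.

\begin{remark}[Scope of the optimality statements]{\em
When $\bar\sigma<\sigma$, the bounds for Model~A still match if $G\sqrt\tau\ge\sigma$ or $G\sqrt\tau\le\bar\sigma^2/\sigma$. In between, they differ by the term $\sigma G\sqrt\tau$. In Model~B, the exponents are optimal whenever $\bar\sigma>0$, and all parameters match when $S\lesssim\bar\sigma$. We make no optimality claim for Model~B with exact gradients. The lower bounds that involve $G$ use high dimension and the fact that past constraint sets cannot be queried again.}
\end{remark}

\section{Example: Penalties Versus Projections}\label{sec:example}
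The choice \eqref{eq:tune} has $\kappa\le1$, while exact projection has $\kappa=\tau$. The term $\kappa\tau H^2$ in Theorem~\ref{thm:main} is then of order $\tau^2G^2$ rather than $\tau G^2$. A planar example shows that this loss does occur.

\begin{theorem}[Cost of projecting]\label{thm:proj}
Let $N=M=2$, and use the network \eqref{eq:periodic} with $\tau\ge2$. Run \eqref{eq:alg} with exact gradients and with \eqref{eq:pen} equal to the projection onto $\W_{k,i}$. If $\delta\le G/(\nu\tau^2)$, then for every $0<\mu\le1/(2\nu)$ there is a sequence in Model~A, satisfying Assumptions~\ref{a:feas}--\ref{a:mult} with $L=\nu$, on which
\[
\MSD\gtrsim(\delta\tau^2G^2/\nu^2)^{2/3}.
\]
\end{theorem}
\begin{proof}
Let $\omega=\min\{\sqrt{\mu\nu},1/\tau\}$ and $\vartheta_i=\omega\,\dist(i,\tau\mathbb Z)\in[0,\frac12]$. Agent~1 has the cost $\frac\nu2\|w\|^2-Ge_2^\T w$, where $e_2=(0,1)^\T$, and is constrained to the line through the origin at angle $\vartheta_i$. The data of agent~2 are the mirror image in the horizontal axis. Then $J_i(w)=\frac\nu2\|w\|^2$ and $w_i^\star=0$ for all $i$, and Assumption~\ref{a:mult} holds.

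Each iteration is a contraction with factor $1-\mu\nu$, so we may start from zero. The two iterates are then mirror images. They coincide whenever $i\in\tau\mathbb Z$, so the averaging steps have no effect. Writing $w_{1,i}=x_i(\cos\vartheta_i,\sin\vartheta_i)^\T$, we obtain
\[
x_i=(1-\mu\nu)\cos(\vartheta_i-\vartheta_{i-1})\,x_{i-1}+\mu G\sin\vartheta_i .
\]
Hence $0\le x_i\le G/\nu$ and $x_i\ge(1-2\mu\nu)x_{i-1}+\mu G\vartheta_i/2$. The time average of $\vartheta_i$ is $\omega\lfloor\tau^2/4\rfloor/\tau\ge2\omega\tau/9$. Averaging the inequality over time gives $\limsup_ix_i\ge G\omega\tau/(18\nu)$, so that
\begin{equation}\label{eq:ratchet}
\MSD\ge\frac1{324}\min\Big\{\frac{\mu\tau^2G^2}{\nu},\frac{G^2}{\nu^2}\Big\}.
\end{equation}

Next, consider the unconstrained costs $\frac\nu2\|w-i\delta e_2\|^2$. The iterates lag by $(1-\mu\nu)\delta/(\mu\nu)$ in the limit, so $\MSD\ge\delta^2/(2\mu\nu)^2$. One of the two sequences gives the claim, because
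\[
\Big(\frac{\mu\tau^2G^2}{\nu}\Big)^{2/3}\Big(\frac{\delta^2}{\mu^2\nu^2}\Big)^{1/3}=\Big(\frac{\delta\tau^2G^2}{\nu^2}\Big)^{2/3}\le\frac{G^2}{\nu^2}.\qedhere
\]
\end{proof}

Comparing with \eqref{eq:minimax} at $\sigma=0$, we see that local projection loses a factor of order $\tau^{2/3}$ for every step-size in this range.

\section{Conclusion}
We extended the mean-square analysis of penalized diffusion to changing costs, constraints, and topologies. With the penalty weight matched to the mixing time and the noise level, the strategy attains the minimax error \eqref{eq:minimax}. It also attains the optimal exponent under slowly moving constraint sets and noisy gradients. Two questions remain open: the exact dependence on the number of agents for uncorrelated noise of intermediate strength, and the optimal rate for slowly moving sets with exact gradients.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
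The proof uses two energy functions. When $\kappa$ is small, we follow the network centroid, as in \cite{Kol}. When $\kappa$ is large, we follow the error of the full block vector and use the decrease produced by the penalty step itself. Throughout, $C$ denotes constants that depend only on $\chi$ and do not grow as $c$ decreases. Note that $\nu\le L\le\Lambda$, so \eqref{eq:step} gives $\mu\nu\tau\le\mu L\tau\le c\le1$.

\subsection{Preliminary Relations}
Let $h$ be convex with $\ell$-Lipschitz gradient, let $t\in(0,1]$, and put $g=\nabla h(y)-\nabla h(o)$. We claim that, for all points $o,y,z,u$,
\begin{equation}\label{eq:four}
g^\T(z-u)\ge B_h(z,o)-\frac\ell2\|z-y\|^2+\frac{1-t}{2\ell}\|g\|^2-\frac1tB_h(u,o).
\end{equation}
Indeed, the left side equals $B_h(z,o)-B_h(z,y)+B_h(u,y)-B_h(u,o)$. With $g'=\nabla h(u)-\nabla h(o)$, \eqref{eq:breg} gives
\[
2\ell B_h(u,y)\ge\|g-g'\|^2\ge(1-t)\|g\|^2-(t^{-1}-1)\|g'\|^2,\qquad \|g'\|^2\le2\ell B_h(u,o).
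\]
These bounds and $B_h(z,y)\le\frac\ell2\|z-y\|^2$ prove \eqref{eq:four}.

Now fix $i$. Write $o=w_i^o$ and $u=u_i$, and drop the time index from $J_{k,i}$, $p_{k,i}$, $\phi_i$, $\zeta_i$, and $v_i$. Define
\begin{align*}
f&=\col\{\nabla J_k(o)\},& a&=\col\{\nabla J_k(\phi_k)\}-f,\\
q&=\col\{\eta\nabla p_k(o)\},& b&=\col\{\eta\nabla p_k(\zeta_k)\}-q .
\end{align*}
Then $\bar f+\bar q=0$, $|f|^2+|q|^2\le H^2$, and
\begin{equation}\label{eq:rec}
\zeta=\phi-\mu(f+a+v),\qquad w_i=\zeta-\mu(q+b).
\end{equation}
The vectors $\phi$ and $a$ are determined by the past, whereas $b$ depends on $v$. All second moments are finite by induction. Put
\[
R_i\triangleq\E\big(|a|^2/L+|b|^2/\Lambda\big),\qquad Y_i\triangleq\E|\phi-o|^2,
\]
and note that $\E(|a|^2+|b|^2)\le\Lambda R_i$.

\subsection{Disagreement Among the Agents}
We use a variant of the time-varying quadratic norm in \cite{Alg}. Let $\mathcal A_i=A_i^\T\otimes I_M$. This matrix preserves the centroid and does not increase $|\cdot|$. For $y$ with $\bar y=0$, define
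\[
\mathcal Q_i(y)\triangleq|y|^2+\frac1\tau\sum_{j\ge1}|\mathcal A_{i+j}\cdots\mathcal A_{i+1}y|^2 .
\]
By Assumption~\ref{a:mix}, the $j$-th summand is at most $4^{-\lfloor j/\tau\rfloor}|y|^2$. Therefore $|y|^2\le\mathcal Q_i(y)\le3|y|^2$, and
\[
\mathcal Q_{i-1}(y)\ge\mathcal Q_i(\mathcal A_iy)+\frac1\tau|\mathcal A_iy|^2\ge\Big(1+\frac1{3\tau}\Big)\mathcal Q_i(\mathcal A_iy).
\]
Let $Z_i\triangleq\E\mathcal Q_i(\check w_i)$. Since $\check\phi=\mathcal A_i\check w_{i-1}$, we have $\E|\check\phi|^2\le\E\mathcal Q_i(\check\phi)\le(1-\frac1{4\tau})Z_{i-1}$.

By \eqref{eq:rec}, $w_i=(\phi-\mu v)-\mu(a+b+f+q)$. We separate the two parts by Young's inequality with parameter $1/(8\tau)$. The cross term between $\phi$ and $v$ has zero mean, and $\E|a+b+f+q|^2\le4(\Lambda R_i+H^2)$. Hence
\begin{equation}\label{eq:Z}
Z_i\le\Big(1-\frac1{8\tau}\Big)Z_{i-1}+4\mu^2\E|v|^2+108\big(\mu\kappa R_i+\mu^2\tau H^2\big).
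\end{equation}

In each of the next two subsections, we define an energy $V_i$, its value $\tilde V_i$ before adaptation, and a weight $\beta\le\frac13$. We then show that $U_i\triangleq V_i+\beta Z_i$ satisfies
\begin{align}
U_i\le{}&\tilde V_i+\Big(1-\frac1{16\tau}\Big)\beta Z_{i-1}-\frac{\mu\nu}2Y_i-\frac{\chi\mu}8R_i\nonumber\\
&+C\mu^2\big(\E\|\bar v\|^2+\min\{1,\kappa\}\E|v|^2+\kappa\tau H^2\big)+C\mu\Delta_i .\label{eq:U}
\end{align}

\subsection{Energy Relation for $\kappa\le1/288$}
Let $V_i=\E\|\bar w_i-u_i\|^2$, $\tilde V_i=\E\|\bar\phi-u_i\|^2$, and $\beta=96\kappa$. Since $\bar w_i=\bar\phi-\mu(\bar a+\bar b+\bar v)$,
\[
V_i\le\tilde V_i-2\mu\E\langle a+b,\bar\phi-u\rangle+3\mu^2\big(\Lambda R_i+\E\|\bar v\|^2\big).
\]
Apply \eqref{eq:four} with $t=\frac12$ and $z=\bar\phi$, first to $J_k$ at $y=\phi_k$ and then to $\eta p_k$ at $y=\zeta_k$. Averaging over $k$, and using \eqref{eq:gap} and strong convexity, gives
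\[
\E\langle a+b,\bar\phi-u\rangle\ge\frac\nu2\E\|\bar\phi-o\|^2-\frac L2\E|\check\phi|^2-\frac\Lambda2\E|\zeta-\bar\phi|^2+\frac{R_i}4-2\Delta_i .
\]
We also have $\|\bar\phi-o\|^2=|\phi-o|^2-|\check\phi|^2$ and $|\zeta-\bar\phi|^2\le4|\check\phi|^2+4\mu^2(H^2+|a|^2+|v|^2)$. Since $\mu\Lambda\le\kappa$ and $3\kappa+4\kappa^2\le\frac14$, it follows that
\[
V_i\le\tilde V_i-\mu\nu Y_i-\frac\mu4R_i+6\mu\Lambda Z_{i-1}+4\mu^2\kappa\big(H^2+\E|v|^2\big)+3\mu^2\E\|\bar v\|^2+4\mu\Delta_i .
\]
Now add $\beta$ times \eqref{eq:Z}. Because $6\mu\Lambda=\beta/(16\tau)$ and $108\beta\kappa\le\frac18$, we obtain \eqref{eq:U}.

\subsection{Energy Relation for $\kappa>1/288$}
Let $V_i=\E|w_i-u_i|^2$, $\tilde V_i=\E|\phi-u_i|^2$, and $\beta=\chi/(864\kappa)$. Expanding both steps of \eqref{eq:rec} gives
\begin{align}
V_i={}&\tilde V_i-2\mu\E\langle f+a,\phi-u\rangle+\mu^2\E|f+a|^2+\mu^2\E|v|^2\nonumber\\
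&-2\mu\E\langle q+b,\zeta-u\rangle+\mu^2\E|q+b|^2 .\label{eq:expand}
\end{align}
We bound these terms in three groups.

First, since $\bar f+\bar q=0$ and $\E\langle q,v\rangle=0$,
\begin{align*}
&-2\mu\E\big[\langle f,\phi-u\rangle+\langle q,\zeta-u\rangle\big]+\mu^2\E|f+a|^2\\
&\qquad\le-2\mu\E\langle f+q,\check\phi\rangle+\mu^2\E|q+f+a|^2\\
&\qquad\le\frac\beta{32\tau}Z_{i-1}+\frac{64\mu^2\tau H^2}{\beta}+3\mu^2\big(H^2+\E|a|^2\big).
\end{align*}

Second, the function $B_{J_k}(\cdot,o)$ is convex, and $(o+\bar\phi)/2$ is the midpoint of $\phi_k$ and $o-\check\phi_k$. By \eqref{eq:breg},
\[
B_{J_k}(\phi_k,o)\ge2B_{J_k}\big(\tfrac12(o+\bar\phi),o\big)-\frac L2\|\check\phi_k\|^2 .
\]
The average of the right side over $k$ is at least $\frac\nu4\|\bar\phi-o\|^2-\frac L2|\check\phi|^2\ge\frac\nu4|\phi-o|^2-L|\check\phi|^2$. Thus \eqref{eq:four} with $t=\frac12$ and $z=y=\phi_k$, together with \eqref{eq:gap}, yields
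\[
-2\mu\E\langle a,\phi-u\rangle\le-\frac{\mu\nu}2Y_i+2\mu LZ_{i-1}-\frac\mu{2L}\E|a|^2+4\mu\Delta_i .
\]

Third, apply \eqref{eq:four} to $\eta p_k$ with $t=\chi/6$ and $z=y=\zeta_k$, and bound $B_{\eta p_k}(\zeta_k,o)$ from below by \eqref{eq:breg}. This gives $\langle b,\zeta-u\rangle\ge\frac{2-t}{2\Lambda}|b|^2-\Delta_i/t$. Moreover, $|q+b|^2\le(1+t)|b|^2+(1+t^{-1})H^2$ and $2-t-(1+t)\mu\Lambda\ge\chi/2$. Therefore
\[
-2\mu\langle b,\zeta-u\rangle+\mu^2|q+b|^2\le-\frac{\chi\mu}{2\Lambda}|b|^2+C\mu^2H^2+C\mu\Delta_i .
\]

For small $c$, we have $\mu L\le\frac1{12}$. We also have $2\mu L\le\beta/(32\tau)$, since this is equivalent to $\mu^2\tau^2L\Lambda\le\chi/55296$. Substituting the three bounds into \eqref{eq:expand} gives
\[
V_i\le\tilde V_i-\frac{\mu\nu}2Y_i-\frac{\chi\mu}4R_i+\frac\beta{16\tau}Z_{i-1}+\mu^2\E|v|^2+C\mu^2\kappa\tau H^2+C\mu\Delta_i .
\]
Add $\beta$ times \eqref{eq:Z}. Since $108\beta\kappa=\chi/8$ and $\min\{1,\kappa\}\ge1/288$, we again obtain \eqref{eq:U}.

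\subsection{Effect of the Moving Reference}
By Assumption~\ref{a:noise}, $\E|v|^2\le\sigma^2+2\alpha d^2+2\alpha Y_i$, and the same bound holds for $\E\|\bar v\|^2$ with $\bar\sigma$ in place of $\sigma$. For small $c$, the resulting term $C\mu^2\alpha Y_i$ in \eqref{eq:U} is at most $\mu\nu Y_i/8$.

In both cases, $\tilde V_i\le\E|\phi-u|^2\le2Y_i+4\Delta_i/\nu$, so that
\[
\frac{\mu\nu}4Y_i\ge\frac{\mu\nu}8\tilde V_i-\frac{\mu\Delta_i}2 .
\]
Let $s=\mu\nu/16$. Because $\mathcal A_i$ preserves the centroid and does not increase the distance to $u_{i-1}$, we have $\tilde V_i\le(1+s)V_{i-1}+(1+s^{-1})\|u_i-u_{i-1}\|^2$. Hence
\[
(1-2s)\tilde V_i\le\gamma V_{i-1}+s^{-1}\|u_i-u_{i-1}\|^2 .
\]
Since $1-\frac1{16\tau}\le\gamma$, relation \eqref{eq:U} becomes
\[
U_i+\frac{\chi\mu}8(R_i+\nu Y_i)\le\gamma U_{i-1}+C\Big(\mu^2\Gamma+\mu\Delta_i+\frac{\|u_i-u_{i-1}\|^2}{\mu\nu}\Big).
\]
Let $X_n$ denote the right side of \eqref{eq:main}. Iterating, and using $U_0\le2\E|w_0-u_0|^2$, we find that
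\begin{equation}\label{eq:sum}
U_n+\sum_{i=1}^n\gamma^{n-i}\mu(R_i+\nu Y_i)\le CX_n .
\end{equation}
This proves the theorem when $\kappa>1/288$.

When $\kappa\le1/288$, we have $\E|w_n-u_n|^2\le U_n+Z_n$, so it remains to bound $Z_n$. Iterating \eqref{eq:Z} and using $\mu\alpha\le\nu$ gives
\[
Z_n\le\gamma^nZ_0+C\sum_{i=1}^n\gamma^{n-i}\mu(R_i+\nu Y_i)+C\mu^2\tau\big(\sigma^2+\alpha d^2+\tau H^2\big).
\]
The sum is bounded by \eqref{eq:sum}. The last term is at most $C\mu\Gamma/\nu$, because $\mu\tau\le\kappa/\nu$. Thus $Z_n\le CX_n$, which completes the proof.

\section{Proof of Theorem~\ref{thm:track}}\label{app:track}
The choice \eqref{eq:tune} gives $\Lambda=G^2/(\mu S^2)$ and $\kappa=\tau G^2/S^2\le1$. The bound on $\mu$ implies $\Lambda\ge L$ and $\mu^2\tau^2L\Lambda\le\mu\tau L\le c$. Hence \eqref{eq:step} holds with $\chi=1$ when $c$ is small. We have $\kappa(\sigma^2+\tau G^2)\le S^2$, so \eqref{eq:approx2} gives
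\begin{equation}\label{eq:common}
\Gamma\lesssim S^2,\qquad \sum_{i=1}^n\gamma^{n-i}\,\frac{\mu G^2}{\Lambda}\le\frac{16\mu S^2}{\nu}.
\end{equation}

For Model~A, take $u_i=w_i^\star$ and $u_0=u_1$. Then $\Delta_i\le G^2/(2\Lambda)$, and \eqref{eq:A} follows from \eqref{eq:main} and \eqref{eq:common}.

For Model~B, fix $n$ and take the constant path $u_i=w_n^\star$. Let $m=n-i$ and $y=w_i^\star-w_n^\star$. Since $\rho_j(w_j^\star)=0$ for every $j$, both $\rho_i(w_n^\star)$ and $\rho_n(w_i^\star)$ are at most $m\epsilon$. Strong convexity, the gradient drift bound, and Assumption~\ref{a:mult} at time $n$ give
\begin{align*}
J_i(w_n^\star)-J_i(w_i^\star)&\le-\nabla J_i(w_n^\star)^\T y-\frac\nu2\|y\|^2\\
&\le G\rho_n(w_i^\star)+m\nu\delta\|y\|-\frac\nu2\|y\|^2\le Gm\epsilon+\frac{\nu m^2\delta^2}2 .
\end{align*}
In addition, $\eta p_i(w_n^\star)\le\Lambda m^2\epsilon^2/2$ and $Gm\epsilon\le G^2/(2\Lambda)+\Lambda m^2\epsilon^2/2$. Therefore
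\[
\Delta_i=J_i(w_n^\star)-J_i(w_i^\star)+\eta p_i(w_n^\star)+\Delta_i^\star\le\frac{G^2}\Lambda+m^2(\Lambda\epsilon^2+\nu\delta^2).
\]
In particular, $\|w_n^\star-w_1^o\|^2\le2\Delta_1/\nu=O(n^2)$, so the first term of \eqref{eq:main} tends to zero. Using \eqref{eq:common} and $\sum_{m\ge0}m^2\gamma^m\le2(16/(\mu\nu))^3$, we arrive at \eqref{eq:B}.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
We draw on three known ideas: hiding random directions from an oracle algorithm \cite{NY,WS}, dividing a problem between distant groups of agents \cite{ArS,Sca}, and testing two hypotheses in each of many epochs \cite{BGZ}. The new ingredients are the moving constraint sets in the first and third constructions.

\subsection{Reduction to One Epoch}
Each construction is a random finite sequence of problems that starts with minimizer zero. We show that, for some $\varrho>0$ and every strategy, each agent has error at least $\varrho$ at the final time with probability at least $\frac14$. The strategy may hold arbitrary side information that is independent of the sequence, including its own random seed.

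An epoch consists of this sequence followed by the same problems in reverse order, back to the starting problem. We concatenate independent epochs, which preserves the drift conditions. Let $\pi_i$ be the probability, given the problem sequence and averaged over $k$, that $\|w_{k,i}-w_i^\star\|\ge\varrho$. Then $\E\pi_i\ge\frac14$ for infinitely many $i$. Since $\pi_i\le1$, Fatou's lemma gives $\E\limsup_i\pi_i\ge\frac14$. Some deterministic problem sequence therefore has $\MSD\ge\varrho^2/4$.

\subsection{Private Constraints with Exact Gradients}
Set
\[
g=\frac G5,\qquad m=\Big\lceil\Big(\frac{g}{\nu D\delta}\Big)^{2/3}\Big\rceil,\qquad h=\frac g{4\nu m},\qquad T=mD,\qquad K=(48NQmT^2)^2 .
\]
The space consists of one coordinate, with unit vector $e_0$, and $2m$ sets of $K$ further coordinates. For $l=1,\dots,2m$, draw $f_l$ independently and uniformly from the $K$ standard basis vectors of the $l$-th set.

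Every agent has the fixed cost $J(w)=\frac\nu2\|w\|^2+ge_0^\T w$ and exact gradients. At time $t\in\{0,\dots,T\}$, let $j=\max\{1,\lceil t/D\rceil\}$ and $c_t=ht/T$, and define
\[
w_t^\star=c_t\sum_{l=1}^{2m}f_l,\qquad
n_1=-ge_0-gf_j-\nu c_t\sum_{l\le j}f_l,\qquad
n_2=gf_j-\nu c_t\sum_{l>j}f_l .
\]
Let $\mathbb B$ be the ball of radius $g/\nu$ about the origin. For $s=1,2$, the agents in $\mathcal N_s$ have the set
\[
\{w\in\mathbb B:\ n_s^\T(w-w_t^\star)\le0\},
\]
and all other agents have the set $\mathbb B$. An epoch runs through $t=1,\dots,T,T-1,\dots,0$. Its length $2T$ is a multiple of $D$, so epochs are aligned with the time blocks.

\emph{Admissibility.} We have $\|w_t^\star\|\le h\sqrt{2m}\le g/(2\nu)$ and $n_1+n_2=-\nabla J(w_t^\star)$. Hence $w_t^\star$ is the constrained minimizer, and $\|\nabla J(w_t^\star)\|\le G$. Its speed is $h\sqrt{2m}/T\le g/(\nu Dm^{3/2})\le\delta$. Let $d_1$ and $d_2$ be the distances from a point $w$ to the two sets. Since $\|n_s\|\le2g$ and $\rho_t(w)^2\ge(d_1^2+d_2^2)/3$,
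\[
-\nabla J(w_t^\star)^\T(w-w_t^\star)\le2g(d_1+d_2)\le2\sqrt6\,g\,\rho_t(w)\le G\rho_t(w).
\]
Thus Assumption~\ref{a:mult} and Model~A hold.

\emph{The second half-space is not detected.} For $1\le t\le T$,
\begin{equation}\label{eq:margin}
n_2^\T w_t^\star=gc_t-\nu c_t^2(2m-j)\ge\frac{gc_t}2\ge\frac{g^2}{8\nu mT}.
\end{equation}
Consider a reference run up to time $T$ in which the projection requests of $\mathcal N_2$ are answered by $P_{\mathbb B}$. In this run, all information in the network at the end of block $j$ is a function of the side information and $f_1,\dots,f_j$. By the latency property, a request $y$ made by $\mathcal N_2$ during block $j$ is therefore independent of $f_j,\dots,f_{2m}$.

For $z=P_{\mathbb B}[y]$ and $l\ge j$, the Cauchy--Schwarz inequality gives $\E|f_l^\T z|\le g/(\nu\sqrt K)$. Consequently $\E|n_2^\T z|\le3g^2/(2\nu\sqrt K)$. By \eqref{eq:margin} and Markov's inequality, $z$ violates the second half-space with probability at most $12mT/\sqrt K$. There are at most $NQT$ requests, so with probability at least $\frac34$ no violation occurs. In that event, each $z$ is also the projection onto the true set, and by induction on the requests the true run coincides with the reference run.

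\emph{The final error.} Let $y^\star=h\sum_{l>m}f_l$. Let $y$ be the part of an agent's estimate at time $T$, in the reference run, that lies in the last $m$ sets of coordinates. Then $y$ is independent of $y^\star$, and $\E[\,|y^\T y^\star|\mid y\,]\le\|y\|\,\|y^\star\|/\sqrt K$.

The event $\|y-y^\star\|<\frac12\|y^\star\|$ requires both $\|y\|\le\frac32\|y^\star\|$ and $y^\T y^\star\ge\frac12\|y^\star\|^2$. By Markov's inequality, it has probability at most $3/\sqrt K\le\frac14$. In the true run, the error is therefore at least $\varrho=h\sqrt m/2$ with probability at least $\frac12$. Since $\nu D\delta\le g$, we have $m\le2(g/(\nu D\delta))^{2/3}$, and so
\begin{equation}\label{eq:low1}
\varrho^2=\frac{g^2}{64\nu^2m}\gtrsim\Big(\frac{\delta DG^2}{\nu^2}\Big)^{2/3}.
\end{equation}

\subsection{Drifting Costs with Noisy Gradients}
Suppose that $\delta\le\bar\sigma/(2\nu)$, and let $T=\lfloor(\bar\sigma/(2\nu\delta))^{2/3}\rfloor\ge1$. Draw $s=\pm1$ uniformly. There are no constraints, and at time $t\le T$ every agent has the cost $\frac\nu2\|w-s\delta te_0\|^2$. The gradient noise is $\bar\sigma\xi_te_0$, where the $\xi_t$ are independent standard normal variables shared by all agents. This sequence belongs to both drift models.

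All observations are determined by the side information and the numbers $s\nu\delta t-\bar\sigma\xi_t$. The Kullback--Leibler divergence between their two laws is at most $2\nu^2\delta^2T^3/\bar\sigma^2\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$, so every test for $s$ fails with probability at least $\frac14$. We may therefore take $\varrho=\delta T$, and
\begin{equation}\label{eq:low2}
\varrho^2\gtrsim(\delta\bar\sigma^2/\nu^2)^{2/3}.
\end{equation}
Part~(a) follows from the larger of \eqref{eq:low1} and \eqref{eq:low2}. If instead $\delta>\bar\sigma/(2\nu)$, then $\bar\sigma^2\le DG^2$ under the hypothesis of (a), and \eqref{eq:low1} alone suffices.

\subsection{Slowly Moving Constraints with Noisy Gradients}
Set $g=G/2$ and $r^2=\bar\sigma\sqrt{G\epsilon/(8\nu^3)}$. The hypotheses of (b) give $\nu r\le G/5$ and $G\epsilon\le16\nu r^2$. Let
\[
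T_1=\lceil r/(4\delta)\rceil,\qquad T=\lceil16\nu r^2/(G\epsilon)\rceil\le32\nu r^2/(G\epsilon),\qquad K=4NT_1 .
\]
Write $w=(x,y)\in\R\times\R^{K+1}$, and let $e',e_1,\dots,e_K$ be an orthonormal basis of the second factor. Define $J^0(w)=gx+\nu\|w\|^2$ and, for $\|z\|\le r$,
\begin{equation}\label{eq:tilt}
\W(z)=\big\{(x,y):\ \|y\|\le2r,\ \ gx+2\nu z^\T(y-z)\ge0\big\}.
\end{equation}
The minimizer of $J^0$ over $\W(z)$ is $(0,z)$. Comparing the lower limits on $x$ shows that the Hausdorff distance between $\W(z)$ and $\W(z')$ is at most $8\nu r\|z-z'\|/g$.

Let $y_j=re_j+\frac r4e'$, and let $b_j$ be a radial function about $y_j$ with gradient
\[
\nabla b_j(y)=\nu\max\Big\{0,\min\Big\{1,\frac r{2\|y-y_j\|}-1\Big\}\Big\}(y-y_j).
\]
This gradient is $\nu$-Lipschitz and has norm at most $\nu r/4$. It equals $\nu(y-y_j)$ within distance $r/4$ of $y_j$, and it vanishes beyond distance $r/2$. The $K$ gradients thus have disjoint supports.

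Draw $j\in\{1,\dots,K\}$ and $s\in\{0,1\}$ independently and uniformly. All agents have the cost $J^0(w)+\theta b_j(y)$ and the set $\W(z)$, which evolve in two stages.
\begin{enumerate}
\item For $T_1$ steps, $z=0$ and $\theta$ moves linearly from $0$ to $s$. Gradients are exact.
\item For $T$ steps, $\theta=s$ and $z$ moves linearly from $0$ to $re_j$. A gradient request returns $\nabla J^0+\hat s_t\nabla b_j$, where $\hat s_t=s+4\bar\sigma\xi_t/(\nu r)$ and the $\xi_t$ are as above.
\end{enumerate}

\emph{Admissibility.} The costs are $\nu$-strongly convex with $3\nu$-Lipschitz gradients, and the noise power is at most $\bar\sigma^2$. Model~B holds by the choice of $T_1$ and $T$. Adding the optimality conditions for $J^0$ and for $J^0+\theta b_j$ shows that the minimizer lies within $r/8$ of $(0,z)$. The gradient there has norm at most $g+\frac52\nu r\le G$. Since all agents have the same set, Assumption~\ref{a:mult} follows.

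\emph{The final error.} At the end of stage~2, the minimizer is $(0,\,re_j+\frac{sr}{12}e')$. Indeed, this point is feasible and lies on the hyperplane in \eqref{eq:tilt}, and the gradient there is the inward normal $(g,2\nu re_j)$. The two values of $s$ thus give minimizers at distance $r/12$.

When $s=0$, the gradient requests in stage~1 are independent of $j$. They meet the support of $\nabla b_j$ with probability at most $NT_1/K=\frac14$, and otherwise stage~1 is identical for both values of $s$. Given $j$, the side information, and stage~1, the rest of the run is determined by $\hat s_1,\dots,\hat s_T$. For each value of $s$, these numbers are independent of the earlier data, and the divergence between their two laws is
\[
\frac{T\nu^2r^2}{32\bar\sigma^2}\le\frac{\nu^3r^4}{G\epsilon\bar\sigma^2}=\frac18 .
\]
By Pinsker's inequality, the two joint laws of $j$ and the observations are within total variation distance $\frac14+\frac14$. Every test for $s$ therefore fails with probability at least $\frac14$, even if $j$ is revealed at the end. We may take $\varrho=r/24$, so that $\varrho^2\gtrsim\bar\sigma\sqrt{G\epsilon/\nu^3}$. Together with \eqref{eq:low2}, this proves part~(b).

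\end{document}
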